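# THE OPTIMAL TRANSPORT MAP CAN BE CHAOTIC WHEN THE FLOW MAP OF THE FOKKER-PLANCK EQUATION IS ALMOST LINEAR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lavenant and Santambrogio proved that the flow map of the Fokker-Planck equation is not an optimal transport map in general. One could still hope that, when the flow is regular, the optimal map is at least close to a regular map. We show that this fails in high dimension. In every large dimension $d$ we build a smooth positive density, which is not log-concave, whose flow map is bi-Lipschitz and almost linear, with constants independent of $d$. Yet the optimal map from the Gaussian to this density typically moves by more than $\sqrt d$ when its argument is perturbed by a random vector of length of order one, and its Lipschitz constant is exponential in $d$. The same sensitivity to noise holds for every map whose image measure and root mean square displacement are correct up to $c\sqrt d$, for a small constant $c>0$. We also find two such densities whose velocity fields differ by a quantity bounded independently of $d$, while their optimal maps differ by at least $\sqrt d/2$ at most points.

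Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mu_0$ be a smooth positive probability density with finite second moment. The solution $(\mu_t)_{t\ge0}$ of the Fokker-Planck equation $\partial_t\mu=\Delta\mu+\nabla\cdot(x\mu)$ is carried by the flow

$$\frac{\partial S_t}{\partial t}=v(t,S_t),\qquad S_0=\mathrm{Id},\qquad v(t,x)=-x-\nabla\log\mu_t(x).\tag{1}$$

When the limit $S_\infty$ exists and is invertible, there are two natural maps sending $\gamma$ onto $\mu_0$. One is $S_\infty^{-1}$, the map of Kim and Milman [19], which is also the deterministic sampler of diffusion models. The other is the optimal transport map $T$ for the quadratic cost. Khrulkov and Oseledets [18] conjectured that they coincide. Lavenant and Santambrogio [20] disproved this, and asked for a quantitative understanding of the defect, which looks very small in experiments.

We study what it costs, in terms of regularity, to remove this defect. Distances between typical points are of order $\sqrt d$. We therefore call a Borel map $F:\mathbb R^d\to\mathbb R^d$ *$\eta$-optimal* if

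$$W_2(F\#\gamma,\mu_0)\le\eta\sqrt d\qquad\text{and}\qquad\|F-\mathrm{Id}\|_{L^2(\gamma)}\le W_2(\gamma,\mu_0)+\eta\sqrt d,\tag{2}$$

where $W_2$ is the quadratic Wasserstein distance. For instance, every $F$ with $\|F-T\|_{L^2(\gamma)}\le\eta\sqrt d$ is $\eta$-optimal. The conjecture of [18] would have given a positive answer to the following much weaker question.

**Question 1.** *Assume that $\|Dv(t,x)\|\le Ce^{-2t}$ for all $t$ and $x$. Is $T$ Lipschitz, with a constant depending only on $C$? If not, is there at least, for every $\eta>0$, an $\eta$-optimal map whose Lipschitz constant depends only on $C$ and $\eta$?*

We prove that both answers are negative, even if $S_\infty$ is almost linear.

**Comparison with earlier counterexamples.** The examples of [20], and those of Tanana [26] for an anisotropic drift, compare two maps which are different but both Lipschitz.

Irregular optimal maps have been known since Caffarelli [6], who showed that they can be discontinuous when the support of the target is not convex; see [17] for perturbations of the identity. These examples live in a fixed dimension, where the singularities can be smoothed at a small price in $L^2$. They do not address the second part of Question 1. In high dimension, the optimal map onto a mixture of two distant Gaussians has an exponentially large slope [2], but so does every transport map onto such a mixture.

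In our example the flow is regular at all times and at all points. The irregularity of $T$ is seen from typical points, and it is shared by all almost optimal maps. We know of no earlier example with these properties.

**Motivation.** Caffarelli's contraction theorem [7] bounds the Lipschitz constant of $T$ when $\mu_0$ is strongly log-concave. For the flow map, dimension-free bounds are known for many more targets, and they are obtained by estimating $Dv$ [5, 12, 22, 23]. It is natural to expect analogous bounds for the optimal map. This is conjectured for log-Lipschitz perturbations in [12, Section 7.2], and it was recently proved for compactly supported log-concave targets [15]. Question 1 asks whether a general principle is behind this parallel.

The question also concerns generative models. If its second part had a positive answer, one could make a regular sampler as close to optimal as desired while keeping it regular, uniformly in the dimension.

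Our example is an anisotropic Gaussian multiplied by a small oscillation in each coordinate. Let $H$ be a subspace of $\mathbb R^d$, let $Q$ be the orthogonal projection onto $H$, and let $P=\mathrm{Id}-Q$. For $a\ge1$ and $b\in\mathbb R^d$ we set

$$\Lambda=aP+a^2Q,\qquad\mu_0^b(y)\ \propto\ \exp\Big(-\frac12|\Lambda^{-1}y|^2\Big)\prod_{i=1}^d\big(1+2\varepsilon\cos2\pi(y_i+b_i)\big).\tag{3}$$

We write $v^b$, $S^b_\infty$ and $T_b$ for the corresponding velocity field, flow map and optimal map. A *close pair* is a jointly Gaussian pair $(Z,Z')$ of standard Gaussian vectors with cross-covariance $e^{-1/d}\,\mathrm{Id}$. It satisfies $\mathbb E|Z-Z'|^2\le2$.

**Theorem 2.** *For every $\varepsilon\in(0,1/20]$ there are constants $a,C,d_0\ge1$ and $c\in(0,1)$, depending only on $\varepsilon$, such that for every $d\ge d_0$ there is a subspace $H\subset\mathbb R^d$ with the following properties.*

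*(i) For every $b$, one has $\|Dv^b(t,x)\|\le Ce^{-2t}$ for all $t,x$, and the map $\Lambda S^b_\infty-\mathrm{Id}$ is $15\varepsilon$-Lipschitz.*

*(ii) For every $b$, every map $F$ which is $c$-optimal for $\mu_0^b$, and in particular $F=T_b$, satisfies*

$$\mathbb P\big(|F(Z)-F(Z')|>\sqrt d\,\big)\ge1-\varepsilon\qquad\text{for a close pair }(Z,Z').$$

*(iii) For every $b$ and every $p\in(1,\infty]$, one has $\|DT_b\|_{L^p(\gamma)}\ge\pi^{-1}e^{c(1-1/p)d}$.*

*(iv) There are $b,b'$ such that $|v^b(t,x)-v^{b'}(t,x)|\le Ce^{-t}$ for all $t,x$, whereas $|T_b-T_{b'}|\ge\sqrt d/2$ on a set of Gaussian measure at least $1-2\varepsilon$.*

**Corollary 3.** *For the measures of Theorem 2, a $c$-optimal map has Lipschitz constant at least $\sqrt d/2$. If it is the flow of a vector field $w$, then $\int\mathrm{Lip}(w(t,\cdot))\,\mathrm dt\ge\log(\sqrt d/2)$. If it is a polynomial, its degree is at least $d/(20a^4)$.*

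By (iv), no procedure can recover $T$ with an error $o(\sqrt d)$, for all the measures (3), from a velocity field known only up to a uniform error $Ce^{-t}$. The flow map, in contrast, moves by a bounded amount under such an error, by Grönwall's lemma. We refer to [8] for finer stability results on the flow map, and to [27] for the role of the dimension in the stability of optimal maps onto general bounded targets.

The mechanism is the following. The Fokker-Planck flow erases the oscillations coordinate by coordinate, before it feels the anisotropy. Optimal transport instead measures deviations from the linear map $\Lambda$ with the quadratic form $\Lambda^{-1}$, for which motion along $H$ is almost free. It must therefore create the oscillations by moving along $H$. When $H$ is random and has small relative dimension, the points where this can be done form small isolated clusters, and an almost optimal map has to jump between them.

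This last step is an instance of the overlap gap method from random optimization [13, 14]. We use it with many points along a path, in the spirit of [28], and with a positive correlation argument as in [16].

**Notation and some known results.** We denote by $\|\cdot\|$ the operator norm, which is also the norm used in (iii), and by $\gamma_B$ the centered Gaussian measure with covariance $B$. The distance to the empty set is infinite.

**Theorem 4** (Brenier [4]; see [9] for the regularity)**.** *Let $\mu_0$ be a smooth positive density on $\mathbb R^d$ with finite second moment. The optimal coupling of $\gamma$ and $\mu_0$ is induced by $T=\nabla\varphi$ with $\varphi$ convex. The map $T$ is a smooth diffeomorphism, with inverse $\nabla\varphi^*$.*

Besides Hoeffding's inequality, we use the following classical estimates.

**Proposition 5.**

*(a) (Talagrand [25].) If a probability measure satisfies $\nu\le e^h\gamma$ for a constant $h$, then $W_2^2(\nu,\gamma)\le2h$.*

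*(b) (Brascamp and Lieb [3].) If $\nu=e^{-V}$ is a probability density with $D^2V\ge\alpha\,\mathrm{Id}$ and $\alpha>0$, then $\mathrm{Var}_\nu(g)\le\alpha^{-1}\int|\nabla g|^2\,\mathrm d\nu$.*

*(c) (Maurey and Pisier [24, Theorem 2.2].) If $g\in L^1(\gamma)$ is locally Lipschitz and has mean zero, then $\int e^g\,\mathrm d\gamma\le\int e^{\pi^2|\nabla g|^2/8}\,\mathrm d\gamma$.*

*(d) ([10, Lemma 2.2].) If $Q$ projects onto a uniformly random subspace of dimension $k$ and $|u|=1$, then $\mathbb P(|Qu|^2\le x)\le(exd/k)^{k/2}$. Similarly, a chi-square variable with $k$ degrees of freedom is at most $x$ with probability at most $(ex/k)^{k/2}$, by Chernoff's bound.*

*(e) ([11, Theorem II.13].) If $\ell\le d/16$, the singular values of a $d\times\ell$ standard Gaussian matrix lie in $[\sqrt d/2,2\sqrt d]$ with probability at least $1-2e^{-d/32}$.*

From now on $\varepsilon\in(0,1/20]$ is fixed. We put $\Sigma=\Lambda^2$ and

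$$f(y)=\prod_{i=1}^d(1+2\varepsilon\cos2\pi y_i)=\sum_{n\in\{-1,0,1\}^d}\varepsilon^{|n|^2}e^{2\pi\mathrm i\,n\cdot y},\tag{4}$$

so that $\mu_0^b=f(\cdot+b)\gamma_\Sigma/\mathcal Z_b$ with $\mathcal Z_b=(f*\gamma_\Sigma)(b)$. Convolving $f$ with $\gamma_{\sigma\mathrm{Id}}$ replaces $\varepsilon$ by $\varepsilon e^{-2\pi^2\sigma}$. Since $\Sigma\ge a^2\,\mathrm{Id}$, this gives

$$\mathcal Z_b\ge\big(1-2\varepsilon e^{-2\pi^2a^2}\big)^d\ge e^{-d/a^4}.\tag{5}$$

We also have $\mu_0^b\le(11/9)^d\gamma_\Sigma\le e^{d/4}\gamma_\Sigma$. If $Y$ has law $\mu_0^b$, Proposition 5(a) then yields

$$\mathbb E|\Lambda^{-1}Y|^2\le3d,\qquad\mathbb E|Y|^2\le3a^4d,\qquad W_2(\gamma,\mu_0^b)\le3a^2\sqrt d.\tag{6}$$

**Bounds on $v$ and regularity of the flow.** In this part $H$ is arbitrary.

**Proposition 6.** *For all $a\ge1$, all $H$ and all $b,b'$,*

$$\|Dv^b(t,x)\|\le11a^8e^{-2t},\qquad|v^b(t,x)-v^{b'}(t,x)|\le10a^4e^{-t}|b-b'|.$$

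*The limit $S_\infty^b$ exists and sends $\mu_0^b$ onto $\gamma$, and $\Lambda S_\infty^b-\mathrm{Id}$ is $15\varepsilon$-Lipschitz. In particular $S_\infty^b$ is invertible, and its inverse is $4a^2$-Lipschitz.*

*Proof.* Set $s=e^{2t}-1$, $K_s=\Sigma(\Sigma+s)^{-1}$ and $U_s=\log(f*\gamma_{sK_s})$. The measure $\mu_t^b$ is the image of $\mu_0^b*\gamma_{s\mathrm{Id}}$ by $x\mapsto e^{-t}x$. Gaussian conditioning gives

$$(\mu_0^b*\gamma_{s\mathrm{Id}})(x)=\mathcal Z_b^{-1}\,\gamma_{\Sigma+s}(x)\,e^{U_s(K_sx+b)}.$$

Hence

$$v^b(t,x)=(\mathrm{Id}-\Sigma)(\Sigma+s)^{-1}x-e^tK_s\nabla U_s(e^tK_sx+b).\tag{7}$$

To estimate $D^2U_s$ we split the covariance $sK_s$ into a scalar matrix and a remainder, a device borrowed from [1]. The matrix $sK_s$ equals $\sigma_s=sa^2/(a^2+s)$ on $H^\perp$ and $\sigma_s'=sa^4/(a^4+s)$ on $H$. From $0\le1/\sigma_s-1/\s'_s\le a^{-2}$ and $\sigma_s'\le a^2\sigma_s$ we get $0\le\sigma_s'-\sigma_s\le\sigma_s^2$.

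The function $u=\log(f*\gamma_{\sigma_s\mathrm{Id}})$ is a sum of terms $\log(1+h\cos2\pi y_i)$ with $h=2\varepsilon e^{-2\pi^2\sigma_s}\le1/10$. Each term has second derivative bounded by $4\pi^2h/(1-h)$. Thus

$$\|D^2u\|\le\alpha_s:=10\pi^2\varepsilon e^{-2\pi^2\sigma_s}\le5,\qquad\alpha_s(\sigma_s'-\sigma_s)\le\alpha_s\sigma_s^2\le\tfrac12.$$

Now $U_s(y)=\log\mathbb Ee^{u(y+\xi)}$, where $\xi$ is centered Gaussian with covariance $(\sigma_s'-\sigma_s)Q$. Therefore $D^2U_s(y)$ is the mean of $D^2u(y+\xi)$ plus the covariance of $\nabla u(y+\xi)$, both taken under the law of $\xi$ tilted by $e^{u(y+\xi)}$. Unless $\xi=0$, the potential of this law on $H$ has Hessian at least $(\sigma'_s-\sigma_s)^{-1}-\alpha_s\ge\alpha_s$. By Proposition 5(b) the covariance is at most $\alpha_s\,\mathrm{Id}$, so that

$$\|D^2U_s\|\le2\alpha_s.\tag{8}$$

Since $\|K_s\|\le a^4e^{-2t}$, the two bounds on $v^b$ follow from (7) and (8). Moreover $\nabla U_s$ is an average of $\nabla u$, so it is bounded uniformly in $s$. Thus $|v^b(t,x)|$ is at most a multiple of $e^{-t}(1+|x|)$. All trajectories of (1) converge, and $S^b_\infty\#\mu_0^b=\gamma$.

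The linear part of (7) has flow $M_t=e^{-t}K_s^{-1/2}$, which tends to $\Lambda^{-1}$. The matrix $J_t=M_t^{-1}DS_t$ solves

$$\partial_tJ_t=-e^{2t}K_s^{3/2}\,D^2U_s\,K_s^{1/2}J_t,\qquad J_0=\mathrm{Id},$$

where $D^2U_s$ is evaluated at $e^tK_sS_t+b$. As $\mathrm ds=2e^{2t}\mathrm dt$, the time integral of the norm of the coefficient is at most $\int_0^\infty\|K_s\|^2\alpha_s\,\mathrm ds$. Using $\sigma_s\ge\min(s,a^2)/2$, we bound this by

$$10\pi^2\varepsilon\Big(\int_0^\infty e^{-\pi^2s}\,\mathrm ds+e^{-\pi^2a^2}\int_0^\infty\frac{a^8\,\mathrm ds}{(a^4+s)^2}\Big)\le11\varepsilon.$$

Grönwall's lemma gives $\|J_t-\mathrm{Id}\|\le e^{11\varepsilon}-1\le15\varepsilon$. We conclude by letting $t\to\infty$ and noting that $15\varepsilon\le3/4$. □

**A necessary condition for almost optimality.** We introduce the norm

$$|x|_*^2=a\,x\cdot\Lambda^{-1}x=|Px|^2+\frac1a|Qx|^2.$$

Expanding the squares shows that, for any coupling $(Z,Y)$ of $\gamma$ and $\mu_0^b$,

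$$\mathbb E|Y-\Lambda Z|_*^2-\mathbb E|T_b(Z)-\Lambda Z|_*^2=a\big(\mathbb E|Y-Z|^2-W_2^2(\gamma,\mu_0^b)\big).\tag{9}$$

The oscillations of $\mu_0^b$ are detected by the function

$$m(y)=\frac1d\sum_{i=1}^d\cos2\pi y_i,$$

which is $(2\pi/\sqrt d)$-Lipschitz. We set

$$\delta=\frac\varepsilon4,\qquad A=\{y:\ m(y)\ge\delta\},\qquad A(w)=A\cap(w+H).$$

The next proposition says that an almost optimal map, shifted by $b$, must send $z$ close to $A(az+b)$. Its assumption expresses that $H$ is well distributed modulo $\mathbb Z^d$. It is a weak form of the smoothing condition for lattices [21].

**Proposition 7.** *Let $a$ be large enough in terms of $\varepsilon$, and $d$ large enough in terms of $\varepsilon$ and $a$. Assume that*

$$\Theta(H):=\sum_{n\in\{-1,0,1\}^d}\varepsilon^{|n|^2}e^{-2\pi^2\sqrt a\,|Qn|^2}\le e^{d/a^4}.\tag{10}$$

*Let $b\in\mathbb R^d$, and let $(Z,Y)$ be a coupling of $\gamma$ and $\mu_0^b$ with $\mathbb E|Y-Z|^2\le W_2^2(\gamma,\mu_0^b)+a^{-3/2}d$. Then*

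$$\mathbb P\Big(\mathrm{dist}\big(Y+b,A(aZ+b)\big)>\frac{\sqrt d}8\Big)\le\frac\varepsilon8.\tag{11}$$

*If $Y=T_b(Z)$, this probability is also at most $e^{-c_1d}$, where $c_1>0$ depends only on $\varepsilon$ and $a$.*

*Proof.* Put $\tau=\delta/(2\pi)\le1/8$. Suppose that $m(Y+b)\ge2\delta$ and $|Y-\Lambda Z|_*\le\tau\sqrt d$. Then the point $Y+b-P(Y-\Lambda Z)$ belongs to $A(aZ+b)$ and is within $\sqrt d/8$ of $Y+b$. It is thus enough to bound the probability that one of these two conditions fails.

*Step 1: the function $m$.* Let $q(x)=(1+2\varepsilon\cos2\pi x)e^{-\varepsilon\cos2\pi x}$. The inequality $e^{-x}\le1-x+0.6x^2$, valid for $|x|\le1/20$, gives $\int_0^1q\le1-0.7\varepsilon^2$. Modulo $1$, a Gaussian variable of variance $a^2$ has density at most $\sum_{j\in\mathbb Z}e^{-2\pi^2a^2j^2}$. Using Markov's inequality, $\Sigma\ge a^2\,\mathrm{Id}$ and (5), we get for large $a$

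$$\mathbb P\big(m(Y+b)<2\delta\big)\le\Big(e^{\varepsilon^2/2+a^{-4}}(1-0.7\varepsilon^2)\sum_{j\in\mathbb Z}e^{-2\pi^2a^2j^2}\Big)^d\le e^{-\varepsilon^2d/10}.\tag{12}$$

*Step 2: a competitor.* Let $G$ be a standard Gaussian vector independent of $Y$. Put $\rho=(1-a^{-7/2})^{1/2}$ and

$$Y'=PY+\rho\,QY+a^{1/4}QG.$$

This Ornstein-Uhlenbeck step is reversible for $\gamma_\Sigma$. The density of $Y'$ with respect to $\gamma_\Sigma$ at a point $x$ is therefore

$$\mathcal Z_b^{-1}\,\mathbb Ef\big(Px+\rho\,Qx+a^{1/4}QG+b\big)\le\mathcal Z_b^{-1}\Theta(H)\le e^{2d/a^4},$$

where we used (4), (5) and (10). By Proposition 5(a) there is, on an enlarged probability space, a standard Gaussian vector $\tilde Z$ with $\mathbb E|\Lambda^{-1}Y'-\tilde Z|^2\le4d/a^4$. Since $|\Lambda x|_*^2\le a^3|x|^2$, we obtain $\mathbb E|Y'-\Lambda\tilde Z|_*^2\le4d/a$.

On the other hand $Y-Y'\in H$, and (6) gives

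$$\mathbb E|Y-Y'|_*^2\le\frac1a\big(3a^{-3}d+\sqrt a\,d\big)\le\frac{2d}{\sqrt a}.$$

Applying (9) to the coupling $(\tilde Z,Y)$, we find that for $a\ge64$ the variable $X=|T_b(Z)-\Lambda Z|_*^2$ satisfies

$$\mathbb EX\le\frac{4d}{\sqrt a}+\frac{8d}a\le\frac{5d}{\sqrt a}.\tag{13}$$

For the coupling of the statement, (9) now gives $\mathbb E|Y-\Lambda Z|_*^2\le6d/\sqrt a$. The left-hand side of (11) is then at most $e^{-\varepsilon^2d/10}+6/(\tau^2\sqrt a)$, which proves (11).

*Step 3: concentration of the optimal cost.* Write $T_b=\nabla\varphi$ and $Y=T_b(Z)$. As $\varphi(Z)+\varphi^*(Y)=Z\cdot Y$, we have $X=g_1(Z)+g_2(Y)$, where

$$g_1(z)=a\big(z\cdot\Lambda z-2\varphi(z)\big),\qquad g_2(y)=a\big(y\cdot\Lambda^{-1}y-2\varphi^*(y)\big).$$

Their gradients are $\nabla g_1(Z)=-2a(Y-\Lambda Z)$ and $\nabla g_2(Y)=2a\Lambda^{-1}(Y-\Lambda Z)$. Hence $|\nabla g_1(Z)|^2\le4a^3X$ and $|\nabla g_2(Y)|^2\le4X$.

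Let $\lambda>0$. We apply Proposition 5(c), after centering, to $2\lambda g_1$ and to $2\lambda g_2\circ(S_\infty^b)^{-1}$, recalling that $(S_\infty^b)^{-1}$ is $4a^2$-Lipschitz. With the Cauchy-Schwarz inequality this gives

$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le\mathbb Ee^{32\pi^2a^4\lambda^2X}.$$

Choose $\lambda=1/(64\pi^2a^4)$. Then $\mathbb Ee^{\lambda X}$ is finite, because $X\le2a^3(|\Lambda^{-1}Y|^2+|Z|^2)$ and $\mu_0^b\le e^{d/4}\gamma_\Sigma$. The right-hand side above is at most $(\mathbb Ee^{\lambda X})^{1/2}$, and so $\mathbb Ee^{\lambda X}\le e^{2\lambda\mathbb EX}$. If $10/\sqrt a\le\tau^2/2$, then (13) yields $\mathbb P(X>\tau^2d)\le e^{-\lambda\tau^2d/2}$. Together with (12), this proves the last claim. □

**Random sections of $A$ are shattered.** A *chain* is a finite sequence of points of $A$ in which consecutive points are at distance at most $2\sqrt d$.

**Definition 8.** *A subspace $E\subset\mathbb R^d$ is $R$-shattering if the endpoints of every chain contained in a translate of $E$ are at distance at most $R\sqrt d$.*

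This property passes to subspaces of $E$.

**Proposition 9.** *There are $R\ge1$ and $\beta_0,c_0\in(0,1/16]$, depending only on $\varepsilon$, such that for large $d$ a uniformly random subspace of dimension $\ell\le\beta_0d$ is $R$-shattering with probability at least $1-e^{-c_0d}$.*

*Proof.* Choose an integer $N>2/\delta^2$ and a number $r>0$ with $e^{-\pi^2r^2/2}\le\delta^2/8$. Set $R=N(r+2)$. We claim that $E$ is $R$-shattering as soon as

$$m(x)\le\delta^2/2\qquad\text{for all }x\in E\text{ with }r\sqrt d\le|x|\le2R\sqrt d.\tag{14}$$

Suppose that a chain in a translate of $E$ ends at distance more than $R\sqrt d$ from its starting point $y_0$. For $0\le j<N$, let $x_j$ be its first point with $|x_j-y_0|\ge j(r+2)\sqrt d$. The overshoot is at most $2\sqrt d$, so (14) applies to $x_j-x_l$ whenever $j\ne l$.

Consider the unit vectors $\psi(x)=d^{-1/2}(\cos2\pi x_i,\sin2\pi x_i)_{i\le d}$ of $\mathbb R^{2d}$. They satisfy $\psi(x)\cdot\psi(x')=m(x-x')$. Since every $x_j$ belongs to $A$,

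$$N^2\delta^2\le\Big(\psi(0)\cdot\sum_j\psi(x_j)\Big)^2\le\Big|\sum_j\psi(x_j)\Big|^2\le N+\frac{N^2\delta^2}2.$$

This contradicts the choice of $N$, and the claim follows.

To prove (14), we realize $E$ as the range of a $d\times\ell$ standard Gaussian matrix $\Gamma$. Let $\mathcal W=\{w\in\mathbb R^\ell:\ r/2\le|w|\le4R\}$. For a fixed $w\in\mathcal W$, the coordinates of $\Gamma w$ are independent and $\mathbb E\,m(\Gamma w)=e^{-2\pi^2|w|^2}\le\delta^2/8$. By Hoeffding's inequality,

$$\mathbb P\big(m(\Gamma w)>\delta^2/4\big)\le e^{-\delta^4d/128}.$$

The set $\mathcal W$ contains a net of mesh $\delta^2/(16\pi)$ with at most $(1+128\pi R/\delta^2)^\ell$ points. On the event of Proposition 5(e), every $x$ as in (14) belongs to $\Gamma\mathcal W$, and $w\mapsto m(\Gamma w)$ is $4\pi$-Lipschitz. Hence (14) fails with probability at most

$$2e^{-d/32}+(1+128\pi R/\delta^2)^{\beta_0d}\,e^{-\delta^4d/128}.$$

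This is at most $e^{-\delta^4d/300}$ if $\beta_0$ is small and $d$ is large. □

**Construction of the example.** We fix the parameters in the following order. First, $R,\beta_0,c_0$ are given by Proposition 9. Next we choose $\beta\in(0,\beta_0/5]$ such that

$$2e^{-c_0/(4\beta)}\le\varepsilon/2,\tag{15}$$

and we put $\xi_0=(\beta/e)\,4^{-1/\beta}$. Then we take $a$ large enough for Proposition 7, and such that

$$e^{-\xi_0\sqrt a}\le\frac1{2a^4},\qquad\frac{2eR^2}{a^2\beta}\le e^{-4}.\tag{16}$$

All these numbers depend only on $\varepsilon$. Finally, $d$ is large and $k$ is an even integer with $\beta d\le k\le2\beta d$.

**Lemma 10.** *There is a subspace $H$ of dimension $k$ which satisfies (10) and has the following property. If $G_0,\dots,G_k$ are independent standard Gaussian vectors, then*

$$\mathbb P\big(H+\mathrm{span}(G_0,\dots,G_k)\text{ is not }R\text{-shattering}\big)\le e^{-c_0d/2}.\tag{17}$$

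*Proof.* Choose $H$ uniformly at random. The subspace in (17) is then uniformly distributed, with dimension $2k+1\le\beta_0d$. By Proposition 9 and Markov's inequality, $H$ satisfies (17) with probability at least $1-e^{-c_0d/2}$.

For $n\ne0$, the law of $|Qn|^2/|n|^2$ does not depend on $n$. Let $\xi$ have this law. By Proposition 5(d) and (16),

$$\mathbb E\,\Theta(H)=\mathbb E\big(1+2\varepsilon e^{-2\pi^2\sqrt a\,\xi}\big)^d\le\exp\big(de^{-\xi_0\sqrt a}\big)+2^d\Big(\frac{e\xi_0}\beta\Big)^{\beta d/2}\le e^{d/(2a^4)}+1.$$

So (10) holds with probability at least $1-2e^{-d/(2a^4)}$. For large $d$, most subspaces have both properties. □

We fix such a subspace $H$. The projection $P$ has rank at least $d/2$. Proposition 5(d) and (16) show that a centered Gaussian vector $\zeta$ with covariance $\sigma\,\mathrm{Id}$, where $\sigma\ge\beta$, satisfies

$$\mathbb P\big(a|P\zeta|\le R\sqrt d\big)\le e^{-d}.\tag{18}$$

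The following statement is the source of the sensitivity to noise.

**Proposition 11.** *Let $w\in\mathbb R^d$ and let $\Phi:\mathbb R^d\to\mathbb R^d$ be Borel. Call $z$ admissible if $\mathrm{dist}(\Phi(z),A(az+w))\le\sqrt d/4$. For a close pair $(Z,Z')$,*

$$\mathbb P\big(Z\text{ and }Z'\text{ are admissible, and }|\Phi(Z)-\Phi(Z')|\le\sqrt d\,\big)\le\varepsilon/2.$$

*Proof.* Let $\chi(Z,Z')$ be the indicator of this event, and $q$ its probability. Let $Z_0,\dots,Z_k$ be the stationary Gaussian Markov chain in which each $(Z_j,Z_{j+1})$ is a close pair.

Both $\chi$ and the law of a close pair are symmetric. Hence $\mathcal Kg(z)=\mathbb E[\chi(Z,Z')g(Z')\mid Z=z]$ defines a bounded self-adjoint operator on $L^2(\gamma)$. Since $k$ is even, Jensen's inequality for the spectral measure of the constant function $1$ gives

$$q^k=\langle1,\mathcal K1\rangle^k\le\langle1,\mathcal K^k1\rangle=\mathbb P\big(\chi(Z_j,Z_{j+1})=1\text{ for all }j<k\big).\tag{19}$$

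On the event in (19), choose $y_j\in A(aZ_j+w)$ within $\sqrt d/4$ of $\Phi(Z_j)$. These points form a chain in $w+E$, where $E=H+\mathrm{span}(Z_0,\dots,Z_k)$. If $E$ is $R$-shattering, it follows that

$$a|P(Z_k-Z_0)|=|P(y_k-y_0)|\le R\sqrt d.$$

The span of the $Z_j$ is that of $k+1$ independent standard Gaussian vectors. The covariance of $Z_k-Z_0$ is $2(1-e^{-k/d})\,\mathrm{Id}\ge\beta\,\mathrm{Id}$. By (17) and (18), we get $q^k\le e^{-c_0d/2}+e^{-d}\le2e^{-c_0d/2}$. We conclude using $k\le2\beta d$ and (15). □

**Proof of Theorem 2.** Statement (i) is contained in Proposition 6. We take $C=20a^8$, and $c>0$ such that

$$c\le c_1,\qquad12a^2c+4c^2\le a^{-3/2},\qquad64c^2\le\varepsilon/8.$$

*Proof of (ii).* Let $F$ be $c$-optimal. On an enlarged probability space there is a vector $Y$ of law $\mu_0^b$ with $\mathbb E|F(Z)-Y|^2\le c^2d$. By (2) and (6),

$$\mathbb E|Y-Z|^2\le\big(W_2(\gamma,\mu_0^b)+2c\sqrt d\big)^2\le W_2^2(\gamma,\mu_0^b)+a^{-3/2}d,$$

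so (11) applies. Moreover $\mathbb P(|F(Z)-Y|>\sqrt d/8)\le64c^2\le\varepsilon/8$. Thus $Z$ is admissible for $\Phi=F+b$ and $w=b$ with probability at least $1-\varepsilon/4$, and so is $Z'$. Proposition 11 gives $\mathbb P(|F(Z)-F(Z')|\le\sqrt d)\le\varepsilon$.

*Proof of (iii).* Let $B$ be the set of points which are not admissible for $\Phi=T_b+b$ and $w=b$. It is open, and $\gamma(B)\le e^{-cd}$ by Proposition 7. Let $G_0,G_1$ be independent standard Gaussian vectors, and put $Z_\theta=\cos\theta\,G_0+\sin\theta\,G_1$ for $0\le\theta\le\pi/2$. By (17) and (18), the following hold together with probability at least $1/2$:

- the subspace $E=H+\mathrm{span}(G_0,G_1)$ is $R$-shattering;
- the points $G_0$ and $G_1$ are admissible;
- $a|P(G_1-G_0)|>R\sqrt d$.

We claim that, on this event,

$$\int_0^{\pi/2}1_B(Z_\theta)\,|DT_b(Z_\theta)\,\partial_\theta Z_\theta|\,\mathrm d\theta\ge\sqrt d.\tag{20}$$

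Suppose not. Cut the curve $\theta\mapsto\Phi(Z_\theta)$ into finitely many arcs of length at most $\sqrt d/2$. Move each division point back to the last parameter at which $Z_\theta$ is admissible; the two endpoints do not move. Since (20) fails, the new arcs have length at most $3\sqrt d/2$. For each new division point, choose a point of $A(aZ_\theta+b)$ within $\sqrt d/4$ of $\Phi(Z_\theta)$. We obtain a chain in $b+E$ whose endpoints are at distance at least $a|P(G_1-G_0)|>R\sqrt d$. This is a contradiction.

For each $\theta$, the vectors $Z_\theta$ and $\partial_\theta Z_\theta$ are independent and standard Gaussian. Taking expectations in (20), we get

$$\frac{\sqrt d}2\le\frac\pi2\sqrt d\int_B\|DT_b\|\,\mathrm d\gamma\le\frac\pi2\sqrt d\ \gamma(B)^{1-1/p}\,\|DT_b\|_{L^p(\gamma)},$$

which proves (iii).

*Proof of (iv).* We now let the phase play the role of the noise. Define $\Phi_z(g)=T_{ag}(z)+ag$. This is a Borel function of $(g,z)$, because each $T_b$ is continuous and, by stability of optimal maps, $b\mapsto T_b$ is continuous in $L^2(\gamma)$.

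For each $g$, Proposition 7 with $b=ag$ shows that $\mathrm{dist}(\Phi_z(g),A(ag+az))\le\sqrt d/4$ for all $z$ outside a set of Gaussian measure at most $\varepsilon/8$. For each $z$, we apply Proposition 11 to $\Phi_z$ with $w=az$. Let $(G,G')$ be a close pair independent of $Z$. By Fubini's theorem,

$$\mathbb P\big(|\Phi_Z(G)-\Phi_Z(G')|\le\sqrt d\,\big)\le\varepsilon.$$

Since $\mathbb P(|G-G'|\le2)\ge1/2$, there are $g,g'$ with $|g-g'|\le2$ such that $|\Phi_z(g)-\Phi_z(g')|>\sqrt d$ on a set of points $z$ of Gaussian measure at least $1-2\varepsilon$. Put $b=ag$ and $b'=ag'$. On that set, $|T_b-T_{b'}|\ge\sqrt d-2a\ge\sqrt d/2$ for large $d$. Finally, Proposition 6 gives $|v^b-v^{b'}|\le20a^5e^{-t}$. □

*Proof of Corollary 3.* By (ii), we have $\mathbb E|F(Z)-F(Z')|^2\ge(1-\varepsilon)d$, while $\mathbb E|Z-Z'|^2\le2$. This gives the bound on the Lipschitz constant, and the statement on flows follows from Grönwall's lemma. If $F$ is a polynomial of degree $n$, its Hermite expansion gives

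$$\mathbb E|F(Z)-F(Z')|^2\le2(1-e^{-n/d})\|F\|_{L^2(\gamma)}^2\le18a^4n,$$

because $\|F\|_{L^2(\gamma)}\le3a^2\sqrt d$ by (2) and (6). Hence $n\ge d/(20a^4)$. □

**Concluding remarks.** Two features of Theorem 2 are sharp. Since $DT_b$ is symmetric and nonnegative, Gaussian integration by parts and (6) give

$$\int\|DT_b\|\,\mathrm d\gamma\le\int\mathrm{tr}\,DT_b\,\mathrm d\gamma=\int z\cdot T_b(z)\,\mathrm d\gamma(z)\le2a^2d.$$

So there is no exponential growth in (iii) for $p=1$. Integrating along the arcs $Z_\theta$ also gives $\mathbb E|T_b(Z_\theta)-T_b(Z_0)|\le2a^2\theta d$. A typical change of size $\sqrt d$ thus requires $\theta$ to be at least of order $d^{-1/2}$, which is the scale of a close pair. Up to constants, $T_b$ is as sensitive to noise as the gradient of a convex function can be.

The direction of the transport matters. The Hessian of $-\log\mu_0^b$ is bounded, so the inverse map $T_b^{-1}$ has a dimension-free Lipschitz constant by [7]. In the language of generative models, the optimal encoder is regular and the optimal decoder is not.

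The constants that we obtain are poor, and we have not tried to optimize them. Our measures are not log-Lipschitz perturbations of $\gamma$ with a dimension-free constant, so Theorem 2 does not decide the conjecture of [12]. It shows that a proof would have to use more than uniform bounds on $Dv$.

Finally, Corollary 3 rules out regular maps, not all efficient algorithms. By Proposition 7, evaluating $T_b$ requires finding a point of a random affine subspace whose coordinates are biased towards the integers. We do not know whether this can be done in polynomial time.

## References

[1] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276:2582–2588, 2019.

[2] G. Biroli and M. Mézard. Some remarks on the connection between generative diffusion and optimal transport. *arXiv:2610.13614*, 2026.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

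[4] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44:375–417, 1991.

[5] G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. *arXiv:2404.15205*, 2024.

[6] L. A. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5:99–104, 1992.

[7] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563, 2000.

[8] S. Chewi, K. Eichinger, and A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. *arXiv:2606.23383*, 2026.

[9] D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 39:7101–7112, 2019.

[10] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 22:60–65, 2003.

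[11] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 317–366. North-Holland, 2001.

[12] M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *arXiv:2305.03786*, 2023.

[13] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. *Proc. Natl. Acad. Sci. USA*, 118(41), 2021.

[14] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 45:2353–2376, 2017.

[15] M. Gwóźdź. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. *arXiv:2608.15906*, 2026.

[16] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. *arXiv:2501.06427*, 2025.

[17] Y. Jhaveri. On the (in)stability of the identity map in optimal transportation. *Calc. Var. Partial Differential Equations*, 58, 2019.

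[18] V. Khrulkov and I. Oseledets. Understanding DDPM latent codes through optimal transport. *arXiv:2202.07477*, 2022.

[19] Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354:827–862, 2012.

[20] H. Lavenant and F. Santambrogio. The flow map of the Fokker-Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 133:108225, 2022.

[21] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37:267–302, 2007.

[22] D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *arXiv:2201.01382*, 2022.

[23] J. Neeman. Lipschitz changes of variables via heat flow. *arXiv:2201.03403*, 2022.

[24] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 167–241. Springer, 1986.

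[25] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

[26] A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 23(6), 2021.

[27] S. Wang and X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. *arXiv:2611.05534*, 2026.

[28] A. S. Wein. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.*, 4:221–251, 2021.
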